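# The Value of Backlog Reports in Transmission Scheduling for Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous federated learning model of Lee and Lee, an access point schedules $W$ of $U$ devices per round over fading channels, and a successful upload clears the device's backlog of samples. The devices may report their backlogs in every round, or the access point may see only the channels. We ask how much the reports are worth when both systems are scheduled optimally. We prove an upper bound on the backlog that reports can save. It holds in every finite network, for arbitrary fading and finite-variance arrivals that are i.i.d. over rounds. For Poisson rates of at most four samples per round and channels that are independent across devices, it gives a half-sample law. In a large network, reports save at most half a sample per device, however large the backlogs are. An explicit report-free algorithm attains this guarantee, and the constant $1/2$ is optimal. The law fails for sufficiently high rates and for correlated channels, and our bound is tight up to constants in both cases. We also show that the greedy policy, previously claimed to be optimal, can have a backlog larger than that of a report-free policy by an unbounded factor.

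## I. Introduction

In asynchronous federated learning (FL), devices keep training on new data while they wait for an upload opportunity. Each device therefore builds up a *backlog* of samples that have not reached the central model. Lee and Lee [1] formulated the resulting asynchronous learning-aware scheduling (ALS) problem for a wireless distributed learning network (WDLN). Two of their algorithms, ALSA-PI and BALSA, require every device to report its backlog to the access point (AP) in every round. Since this signaling is expensive, they also proposed BALSA-PO, which needs no such reports. The three algorithms perform almost identically in their simulations.

This observation raises a question about the network itself: *how much can any scheduler gain from backlog reports?* A backlog of mean $b$ has arrival fluctuations of order $\sqrt b$, so one might expect a gain of order $\sqrt b$ per device. We show that this does happen under correlated channels. In large networks with independent channels and moderate Poisson arrivals, however, the gain is at most $1/2$ per device.

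The closest earlier results concern a single queue. Consider a continuous-time Poisson queue that can be cleared at will. Clearing it when it reaches $\ell$ items, instead of periodically at the same frequency, lowers its mean content from $\ell/2$ to $(\ell-1)/2$. Such comparisons of quantity-based and time-based policies are classical for stochastic clearing systems; see Wei, Çetinkaya, and Cline [2]. With Bernoulli arrivals, the backlog is the version age of information. Delfani and Pappas [3] compute its distribution under periodic and threshold policies on an erasure link.

For queues that compete for a batch server, Xia et al. [4] prove that serving the longest queue is optimal when the rates are equal. Liu and Wang [5] find the best state-independent schedule for two queues and evaluate its loss numerically. Kolobov et al. [6] treat both observed and unobserved changes in web crawling, with a different cost. In heterogeneous wireless networks, constant-factor guarantees are known for the age of information [7]. A factor of two is stated for version age in a power-constrained multiple-access model [8]. In the ALS model, no report-free policy has a constant-factor guarantee (Remark 2), so we look for an additive one.

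The ALS problem is also a restless bandit [9]. Recent work gives vanishing optimality gaps for large finite-state systems [10]–[12], including fully heterogeneous ones [11]. Those results compare a policy with the optimum under the *same* information. To our knowledge, no sharp bound was known on the difference between the optima with and without backlog information when many devices share fading channels. Table I summarizes the comparison.

**Table I. Related work on scheduling with and without backlog information**

| Work | Many heterogeneous devices | Observed fading | Loss without backlog information |
|---|---|---|---|
| [2], [3] | × | × | Formulas for particular policies |
| [5] | × | × | Numerical |
| [8] | ✓ | ✓ | Factor 2, in a different model |
| [1] | ✓ | ✓ | Simulation |
| This work | ✓ | ✓ | Additive bound and matching examples |

Our contributions are as follows.

- First, we bound the value of reports in every finite network by a sum of three terms (Theorem 1). The channels may be arbitrarily correlated across devices.
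- Second, we give a report-free algorithm for independent channels (Theorem 2) and deduce the half-sample law with an explicit finite-size error (Corollary 1).
- Third, we show that each of the three terms is necessary (Theorem 3). We also give a counterexample to the optimality of the greedy policy asserted in [1, Theorem 2] (Theorem 4).

Section II describes the WDLN, and Section III formulates the question. Section IV presents the bound and the algorithm, Section V gives the examples, and Section VI concludes. The proofs are in the appendices.

## II. Wireless Distributed Learning Network

### A. Channels, Arrivals, and Backlogs

The network has $U$ devices and operates in rounds $t=1,2,\dots$. In each round, the AP schedules at most $W$ devices, where $1\le W<U$. Table II lists the main notation.

**Table II. List of notation**

| Notation | Description |
|---|---|
| $p_u^t$ | Success probability of device $u$ in round $t$ |
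| $a_u^t,\ y_u^t$ | Indicators of being scheduled and of a successful upload |
| $m_u^t$ | Arrivals, with mean $\theta_u$ and variance $\sigma_u^2$ |
| $n_u^t,\ d_u^t$ | Backlog and age |
| $B_{\rm FO},\ B_{\rm PO}$ | Optimal average total backlog with and without reports |
| $G$ | Value of reports, $B_{\rm PO}-B_{\rm FO}$ |

The channel gain of device $u$ determines its success probability $p_u^t\in[0,1]$, which the AP observes before scheduling. The vectors $\mathbf p^t=(p_u^t)_u$ are i.i.d. over rounds, and $\bar p_u=\mathbb E p_u^t>0$. We say that the channels are *independent* if the coordinates of $\mathbf p^t$ are independent.

Let $x_u^t=\mathbf 1\{\xi_u^t\le p_u^t\}$, where the $\xi_u^t$ are i.i.d. uniform on $[0,1]$. An upload succeeds when $y_u^t=a_u^tx_u^t$ equals one.

The arrivals $m_u^t\ge0$ are independent across devices and i.i.d. over rounds, with mean $\theta_u>0$ and variance $\sigma_u^2<\infty$. The channels, the arrivals, and the $\xi_u^t$ are mutually independent. The arrivals in [1] are Poisson, so that $\sigma_u^2=\theta_u$. We write $\Theta=\sum_u\theta_u$.

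The backlog and the age start from $n_u^1=d_u^1=0$ and evolve as

$$
n_u^{t+1}=(1-y_u^t)(n_u^t+m_u^t),\qquad d_u^{t+1}=(1-y_u^t)(d_u^t+1). \tag{1}
$$

Requiring exactly $W$ scheduled devices, as in [1], changes no optimal value. A policy can fill its unused slots and continue to decide as if it had not, and no backlog increases.

### B. Effectivity Score and Average Backlog

A *policy* $\pi$ chooses the schedule of round $t$ from the channels up to round $t$, the earlier outcomes, the earlier arrivals, and private randomness. Its average backlog and average weighted age are

$$
B(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_u\mathbb E n_u^t,\qquad
A(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_u\theta_u\mathbb E d_u^t .
$$

Since $\mathbb En_u^{t+1}\le\mathbb En_u^t+\theta_u$, we have $\sum_{t\le T}\mathbb En_u^t\ge(\mathbb En_u^T)^2/(2\theta_u)$. Hence

$$
B(\pi)<\infty\ \Longrightarrow\ \mathbb En_u^T=O(\sqrt T). \tag{2}
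$$

In the same way, a finite average age implies $\mathbb Ed_u^T=O(\sqrt T)$.

The effectivity score of [1], with delay coefficient $\gamma>0$, is

$$
F^t=\sum_u\big(y_u^t-\gamma(1-y_u^t)\big)(n_u^t+m_u^t)
=\sum_u\big(m_u^t+n_u^t-n_u^{t+1}-\gamma n_u^{t+1}\big).
$$

By (2), the lower limit of its expected time average is $\Theta-\gamma B(\pi)$. Thus the ALS problem is to minimize $B(\pi)$.

## III. Problem Formulation

A policy is *report-free* if it sees the arrivals only through the batch sizes $n_u^t+m_u^t$ attached to successful uploads. This is the partially observable WDLN of [1]. Define

$$
B_{\rm FO}=\inf_\pi B(\pi),\qquad B_{\rm PO}=\inf_{\pi\text{ report-free}}B(\pi),\qquad G=B_{\rm PO}-B_{\rm FO}\ge0 .
$$

We call $G$ the *value of reports*. The corresponding gain in effectivity score is $\gamma G$ per round. Both classes of policies know the channel and arrival distributions, so $G$ measures only the value of seeing the current backlogs.

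**Lemma 1.** *Every report-free policy has $B(\pi)=A(\pi)$. Every policy has $A(\pi)\ge B_{\rm PO}$.*

*Proof:* See Appendix A. ∎

Scheduling a uniformly random set of $W$ devices in each round gives

$$
B_{\rm PO}\le\sum_u\theta_u\Big(\frac{U}{W\bar p_u}-1\Big)<\infty. \tag{3}
$$

Our goal is to bound $G$ without solving either optimization problem.

## IV. Report-Free Transmission Scheduling

### A. Single-Device Pricing Problem

Following Whittle [9], we replace the bandwidth constraint by a price $\lambda\ge0$ per transmission. Let $g_u(\lambda)$ be the least long-run average of $\mathbb E[\theta_ud_u^t+\lambda a_u^t]$ for device $u$ alone. We drop the index $u$ when discussing one device, and set

$$
\psi(w)=w-\mathbb E(pw-\lambda)^+,\qquad w\in\mathbb R .
$$

This function is concave, nondecreasing, and 1-Lipschitz.

**Lemma 2.** *There is an increasing sequence $(v_j)_{j\in\mathbb Z}$ with $v_0=0$, $v_j=O(j)$ as $j\to\infty$, and $v_j=O(j^2)$ as $j\to-\infty$, such that for all $j\in\mathbb Z$*

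$$
g(\lambda)+v_j=\theta j+\psi(v_{j+1}), \tag{4}
$$

$$
v_{j+1}-v_j\le\theta+v_{j+2}-v_{j+1}. \tag{5}
$$

*Under the **price-$\lambda$ rule**, which transmits if and only if $p^tv_{d^t+1}\ge\lambda$, the time between successes has an exponential tail. The stationary mean backlog $b(\lambda)$ and transmission probability $\rho(\lambda)$ of this rule satisfy $b(\lambda)+\lambda\rho(\lambda)=g(\lambda)$. Moreover,*

$$
L:=\sup_{\lambda\ge0}\Big\{\sum_ug_u(\lambda)-\lambda W\Big\}\quad\text{satisfies}\quad 0\le L\le B_{\rm PO}.
$$

*Proof:* See Appendix A. ∎

Negative ages never occur, but the proof of Theorem 1 needs (4) and (5) for negative $j$.

### B. A Bound for Arbitrary Channels

Define

$$
D=\sum_u\frac{\sigma_u^2}{2\theta_u},\qquad
\Lambda=\frac12\Big(W\sum_{u:\ \theta_u>2\sigma_u}\sigma_u^2\Big)^{1/2},\qquad
\Delta=B_{\rm PO}-L .
$$

The quantity $\Delta$ is the duality gap of the report-free problem alone. For Poisson arrivals, $D=U/2$, and $\Lambda=0$ whenever all $\theta_u\le4$.

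**Theorem 1.** *In every WDLN,*

$$
B_{\rm FO}\ge L-D-\Lambda \tag{6}
$$

*and*

$$
G\le\Lambda+\inf_{s\ge1}\Big(sD+\frac\Delta s\Big)\le D+\Lambda+2\sqrt{D\Delta}. \tag{7}
$$

*Proof:* See Appendix B. ∎

The three terms correspond to three uses of a report. The term $D$ is the gain from timing an upload by backlog instead of age. The term $\Lambda$ arises because rounds are discrete, and a report can settle a tie between two consecutive rounds. The last term arises when contention forces some devices to wait, and reports tell the AP which ones should.

The proof has two steps. First, (5) limits the concavity of the report-free value function, whatever the fading law. This limits what a scheduler can gain from arrival noise and gives (6). Second, we apply the same estimate to a fictitious backlog whose noise is amplified by a factor $s$. The scheduler's gain from the noise grows linearly in $s$, while the estimate grows at most quadratically. Optimizing over $s$ gives (7).

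Since $\Delta\le B_{\rm PO}$, Poisson arrivals with arbitrary rates and arbitrarily correlated channels satisfy

$$
G\le \tfrac12U+\tfrac12\sqrt{W\Theta}+\sqrt{2UB_{\rm PO}} .
$$

**Remark 1.** Theorem 1 is informative even for $W=1$. Take identical devices with Poisson rate $\theta\le4$ and constant success probability $p$. A price rule with time $\tau$ between successes has $\rho=1/(p\,\mathbb E\tau)$ and

$$
b=\theta\,\frac{\mathbb E[\tau(\tau-1)]}{2\,\mathbb E\tau}\ge\frac{\theta(\mathbb E\tau-1)}2. \tag{8}
$$

Hence $g(\lambda)\ge\sqrt{2\theta\lambda/p}-\theta/2$, and $\lambda=\theta U^2/(2p)$ gives $L\ge U\theta(U/p-1)/2$.

Under round robin with retransmissions, $\tau$ is a sum of $U$ geometric variables. Evaluating (8) gives $\Delta\le U\theta(1-p)/(2p)$. Therefore $G/U\le\frac12+\sqrt{\theta(1-p)/p}$ for every $U$, although the backlog per device grows linearly in $U$.

### C. A Report-Free Algorithm for Independent Channels

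In Algorithm 1, the AP simulates an unconstrained copy of each device and follows the simulations whenever the bandwidth allows. This idea is the follow-the-virtual-advice method of Hong et al. [10]. For the present model, we obtain an error bound that needs neither a finite state space nor a synchronization or mixing constant.

> **Algorithm 1: Report-free ALS**
>
> **Input:** tolerance $\eta>0$.
>
> 1. Find by bisection prices $\lambda_-<\lambda_+\le\lambda_-+\eta/W$ with $\sum_u\rho_u(\lambda_-)>W\ge\sum_u\rho_u(\lambda_+)$.
> 2. Choose $w\in[0,1]$ with $\sum_u\big(w\rho_u(\lambda_+)+(1-w)\rho_u(\lambda_-)\big)=W$.
> 3. Independently for each device, assign the price $\lambda_+$ with probability $w$, and $\lambda_-$ otherwise. Draw a virtual age from the stationary law of its price rule.
> 4. In each round:
>    - Apply each device's rule to its virtual age and current channel. If the rule transmits, call this a *request*.
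>    - Schedule all requests if there are at most $W$. Otherwise schedule a uniformly random subset of size $W$.
>    - A scheduled request is a virtual success if the upload succeeds. A rejected request is a virtual success with probability $p_u^t$, decided by a private coin.
>    - Reset the virtual age to zero after a virtual success, and increase it by one otherwise.

All steps run at the AP. Let $\varepsilon_W=(1+\sqrt{W+1})/W$.

**Theorem 2.** *If the channels are independent, Algorithm 1 has average backlog at most $(1+\varepsilon_W)(L+\eta)+\varepsilon_W\Theta/2$. Consequently,*

$$
\Delta\le\varepsilon_W\,(L+\Theta/2).
$$

*Proof:* See Appendix C. ∎

**Corollary 1 (half-sample law).** *Suppose that the channels are independent and the arrivals are Poisson with all $\theta_u\le4$. Let $\bar p_{\min}=\min_u\bar p_u$. Then*

$$
\frac GU\le\frac12+\frac{4\,\varepsilon_WU}{W\bar p_{\min}} . \tag{9}
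$$

*The same bound, plus $(1+\varepsilon_W)\eta/U$, holds for the per-device excess of Algorithm 1 over $B_{\rm FO}$. In particular, $\limsup G/U\le1/2$ along any sequence of such networks with $U=o(W^{3/2})$ and $\bar p_{\min}$ bounded away from zero.*

*Proof:* By (6), $B_{\rm FO}\ge L-U/2$. By (3), $L+\Theta/2\le4U^2/(W\bar p_{\min})$. Now apply Theorem 2. ∎

Every device in Corollary 1 may have its own rate and its own fading law.

## V. Tightness and Comparison with Greedy Scheduling

### A. Each Term Is Necessary

**Theorem 3.** *Fix $\delta\in(0,1)$, and let all devices have the same arrival law.*

*(a) Let $p_u^t\equiv1$, with any arrival law that has $\sigma>0$. There is $\kappa>1$ such that, for $U=\lfloor\kappa W\rfloor$ and all large $W$,*
$$G\ge(1-\delta)D\qquad\text{and}\qquad\Lambda+2\sqrt{D\Delta}\le\delta D.$$

*(b) Let $p_u^t\equiv1$. There are an integer $K$ and a Poisson rate $\theta$ such that, for $U=(K+\frac12)W$ and all large even $W$,*
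$$G\ge(1-\delta)\sqrt{2/\pi}\,\Lambda\qquad\text{and}\qquad D+2\sqrt{D\Delta}\le\delta\Lambda.$$

*(c) Fix a Poisson rate $\theta\le4$, and let $U=3k$ and $W=2k$. In each round, let all $p_u^t$ equal $1$ with probability $q$, and let all equal $0$ otherwise. For all small $q$ and every $k\ge1$,*
$$G\ge\tfrac15\sqrt{D\Delta}\qquad\text{and}\qquad G/U\ge\tfrac{1-\delta}{6}\sqrt{\theta/q}.$$

*Proof:* See Appendix D. ∎

Part (a) and Corollary 1 determine the worst case exactly. Fix any Poisson rate $\theta\le4$. Over independent fading laws and fixed ratios $U/W$, the supremum of the large-network value of reports is exactly half a sample per device.

Part (b) shows that some restriction on the rates is needed for this conclusion. Part (c) shows that correlated outages make the per-device value unbounded, even at low rates and in large networks.

**Remark 2.** The ratio $B_{\rm PO}/B_{\rm FO}$ is unbounded. Take Poisson arrivals and threshold $\ell=1$ in the proof of part (a). As $W\to\infty$, that proof gives $\limsup B_{\rm FO}/U\le\theta$ and $\liminf B_{\rm PO}/U\ge\theta/(2(1-e^{-\theta}))\ge1/2$.

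### B. The Greedy Policy

ALSA-PI schedules the $W$ devices with the largest values of $p_u^t(n_u^t+\theta_u)$. Theorem 2 of [1] asserts that this greedy policy is optimal. The policy does minimize the expected total backlog of the next round. That does not imply long-run optimality, because future backlogs also depend on which devices hold the samples.

**Theorem 4.** *Let $U=2$, $W=1$, and $0<\delta<1$. Let the success probabilities be $(1,\delta)$ and the Poisson rates be $(1,\delta)$. The greedy policy has average backlog at least $1/(2\delta)-3/2$. The report-free policy that alternates between the two devices has average backlog less than $5/2$.*

*Proof:* See Appendix E. ∎

This is why $G$ is defined against the true optimum and not against ALSA-PI.

## VI. Conclusion and Future Work

We bounded the value of backlog reports in the ALS problem and showed that each term of the bound is necessary. In large networks with independent channels and Poisson rates at most four, the worst-case value is exactly half a sample per device. An explicit report-free algorithm comes within this amount of the optimum with reports.

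These results concern the effectivity score under known statistics, and make no claim about the accuracy of the trained model. The coefficient of $D$ in (7) is optimal. Those of $\Lambda$ and $\sqrt{D\Delta}$ are determined only within factors of $\sqrt{\pi/2}$ and $10$, respectively. We have not found the largest Poisson rate for which the half-sample law holds, or the best finite-size error in (9). Channels with memory across rounds also remain open.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\pi$ be report-free, and fix $u$, $t$, and $j<t$. Fix all randomness except $m_u^{t-j},\dots,m_u^{t-1}$. Suppose that $d_u^t=j$ for one value of these arrivals. Then device $u$ has no successful upload in those rounds. By induction over the rounds, the AP makes the same observations and decisions for every other value.

The event $\{d_u^t=j\}$ is therefore independent of these $j$ arrivals. On this event, $n_u^t$ is their sum. Hence $\mathbb En_u^t=\theta_u\mathbb Ed_u^t$.

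Now let $\pi$ be arbitrary. The AP can run $\pi$ on privately simulated arrivals, using the real channels and outcomes. The resulting policy is report-free, and its ages have the same law as under $\pi$. Its average backlog is thus $A(\pi)$, so $A(\pi)\ge B_{\rm PO}$. ∎

*Proof of Lemma 2.* We use the standard vanishing-discount argument [13]. For $\alpha\in(0,1)$, let $J(j)$ be the optimal $\alpha$-discounted cost from age $j\ge0$, and put $h(j)=J(j)-J(0)$. The function $h$ is nondecreasing, since a device can copy the decisions it would make from a larger initial age. The Bellman equation reads

$$
(1-\alpha)J(0)+h(j)=\theta j+\psi\big(\alpha h(j+1)\big).
$$

Transmitting in every round gives $J(j)\le\theta j/\bar p+(\lambda+\theta/\bar p)/(1-\alpha)$. Thus $(1-\alpha)J(0)$ is bounded, and $h$ grows at most linearly.

Since $\psi(w)\le\lambda+(1-\bar p)w$, we have $h(j)\le\theta j+\lambda+(1-\bar p)h(j+1)$. Iterating gives, uniformly in $\alpha$,

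$$
0\le h(j)\le(\theta j+\lambda)/\bar p+\theta/\bar p^2 .
$$

Along a subsequence $\alpha\uparrow1$, we obtain a constant $g$ and a nondecreasing sequence $v_j=O(j)$ that satisfy (4) for $j\ge0$.

Define $v_{-1},v_{-2},\dots$ recursively by (4). Subtracting consecutive equations gives

$$
v_{j+1}-v_j=\theta+\psi(v_{j+2})-\psi(v_{j+1}),\qquad j\in\mathbb Z .
$$

Since $\psi$ is nondecreasing, every increment is at least $\theta$; for $j<0$ this follows by downward induction. Since $\psi$ is 1-Lipschitz, (5) follows. In turn, (5) gives $v_j=O(j^2)$ as $j\to-\infty$.

For $a\in\{0,1\}$ and $w\in\mathbb R$,

$$
\lambda a+(1-ap)w\ge w-(pw-\lambda)^+, \tag{10}
$$

with equality for $a=\mathbf 1\{pw\ge\lambda\}$. The channel $p^t$ is independent of the past. Summing (4) therefore gives, under any policy,

$$
\sum_{t\le T}\mathbb E[\theta d^t+\lambda a^t]\ge Tg-\mathbb Ev_{d^{T+1}}, \tag{11}
$$

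with equality for the price rule. The last expectation is nonnegative, and it is $o(T)$ whenever the average age is finite. Hence $g=g(\lambda)$. Summing (11) over the devices and using Lemma 1 gives $L\le B_{\rm PO}$. Taking $\lambda=0$ gives $L\ge0$.

Under the price rule, the success probability at age $j$ is $\mathbb E[p\,\mathbf 1\{pv_{j+1}\ge\lambda\}]$, which tends to $\bar p>0$. This gives the exponential tail. The rule ignores the arrivals, so $b(\lambda)=\theta\,\mathbb Ed$ in stationarity. Taking stationary expectations in (4) gives $b(\lambda)+\lambda\rho(\lambda)=g(\lambda)$. ∎

## Appendix B: Proof of Theorem 1

Fix a policy with $B(\pi)<\infty$, a price $\lambda\ge0$, and $s\ge1$. For one device, define the noise and the amplified backlog by

$$
M^t=n^t-\theta d^t,\qquad z^t=\theta d^t+sM^t=sn^t-(s-1)\theta d^t .
$$

Note that $z^t$ may be negative. Let $c=s^2\sigma^2/(2\theta)$ and $Y=\sum_{t\le T}\mathbb Ey^t$.

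**Lemma 3.** *For each device,*

$$
\sum_{t\le T}\mathbb E[z^t+\lambda a^t]\ge T\big(g(\lambda)-c\big)-\mathbf 1\{\theta>2\sigma\}\,\frac{s\sigma}2\sqrt{TY}-o(T).
$$

*Proof:* **Step 1: interpolation.** Let $V:\mathbb R\to\mathbb R$ be the piecewise linear interpolation of $V(\theta j)=v_j$. Then

$$
g(\lambda)+V(z)\le z+\psi\big(V(z+\theta)\big),\qquad z\in\mathbb R. \tag{12}
$$

Indeed, on each interval $[\theta j,\theta(j+1)]$, the left side is affine and the right side is concave. By (4), they agree at the endpoints.

**Step 2: limited concavity.** Let $Q$ be the piecewise linear interpolation of $z^2/(2\theta)$ on $\theta\mathbb Z$. With $\{\cdot\}$ denoting the fractional part,

$$
Q(z)=\frac{z^2}{2\theta}+r(z),\qquad r(z)=\frac\theta2\Big\{\frac z\theta\Big\}\Big(1-\Big\{\frac z\theta\Big\}\Big).
$$

The function $r$ has period $\theta$ and satisfies $0\le r(z)\le\min(\theta/8,|z|/2)$.

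At each point of $\theta\mathbb Z$, the slope of $Q$ increases by exactly one. By (5), the slope of $V$ decreases there by at most one. Hence $V+Q$ is convex.

Let $e=s(m-\theta)$, which has mean zero and variance $2\theta c$. Jensen's inequality for $V+Q$ gives

$$
\mathbb EV(w+e)\ge V(w)-c-\mathbb Er(w+e)+r(w).
$$

With $H=V+r$, this is

$$
\mathbb EH(w+e)\ge H(w)-c,\qquad w\in\mathbb R. \tag{13}
$$

All expectations here and below are finite, since $|V(z)|=O(1+z^2)$.

**Step 3: drift.** By (1), $z^{t+1}=(1-y^t)(z^t+\theta+e^t)$, where $e^t=s(m^t-\theta)$ is independent of $(z^t,y^t)$. Using $H(0)=0$, (13), and the periodicity of $r$, we get

$$
\mathbb EH(z^{t+1})\ge\mathbb E\big[(1-y^t)\big(V(z^t+\theta)+r(z^t)-c\big)\big].
$$

Given the past, the current channels, and the schedule, $y^t$ has mean $a^tp^t$. Also, $p^t$ is independent of $z^t$. Thus (10) and (12) give

$$
\mathbb E\big[z^t+\lambda a^t+(1-y^t)V(z^t+\theta)\big]\ge g(\lambda)+\mathbb EV(z^t).
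$$

Since (10) holds pointwise, this step allows $a^t$ to depend on the channels of other devices, however they are correlated. Combining the last two displays,

$$
\mathbb E[z^t+\lambda a^t]\ge g(\lambda)+\mathbb EH(z^t)-\mathbb EH(z^{t+1})-\mathbb E\big[c(1-y^t)+y^tr(z^t)\big]. \tag{14}
$$

We sum (14) over $t\le T$. We have $H(z^1)=0$ and $H(z)\le Cz^++\theta/8$ for a constant $C$. Since $z^t\le sn^t$, (2) shows that $\mathbb EH(z^{T+1})\le o(T)$.

**Step 4: the remainder.** If $\theta\le2\sigma$, then $r\le\theta/8\le\sigma^2/(2\theta)\le c$. The last expectation in (14) is then at most $c$, and the lemma follows.

Otherwise, periodicity gives $r(z^t)=r(sM^t)\le s|M^t|/2$. By (1),

$$
\mathbb E(M^{t+1})^2=\mathbb E\big[(1-y^t)\big((M^t)^2+\sigma^2\big)\big],
$$

so $\sum_{t\le T}\mathbb E[y^t(M^t)^2]\le\sigma^2T$. The Cauchy–Schwarz inequality now gives $\sum_{t\le T}\mathbb E[y^tr(z^t)]\le\frac{s\sigma}2\sqrt{TY}$, as required. ∎

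We now prove Theorem 1. Sum Lemma 3 over the devices. At most $W$ devices transmit in each round, so $\sum_uY_u\le WT$. By the Cauchy–Schwarz inequality,

$$
\frac12\sum_{u:\ \theta_u>2\sigma_u}\sigma_u\sqrt{TY_u}\le T\Lambda .
$$

Let $B_T$ and $A_T$ be the $T$-round averages in the definitions of $B(\pi)$ and $A(\pi)$. We obtain

$$
sB_T\ge(s-1)A_T+\sum_ug_u(\lambda)-\lambda W-s^2D-s\Lambda-o(1).
$$

Take upper limits in $T$, use $A(\pi)\ge B_{\rm PO}$, and then take the supremum over $\lambda$. This gives

$$
sB(\pi)\ge(s-1)B_{\rm PO}+L-s^2D-s\Lambda ,
$$

that is, $B_{\rm PO}-B(\pi)\le\Delta/s+sD+\Lambda$.

Taking the infimum of $B(\pi)$ over policies proves the first inequality in (7), and $s=1$ gives (6). For the second inequality in (7), take $s=1+\sqrt{\Delta/D}$, or let $s\to\infty$ if $D=0$. ∎

## Appendix C: Proof of Theorem 2

We analyze Steps 3 and 4 of Algorithm 1 for more general rules, which Appendix D also uses. A *rule* makes a possibly randomized request from the device's current channel, virtual age, and virtual backlog. The virtual backlog receives the real arrivals and is cleared at virtual successes. We require that the time $\tau$ between virtual successes have finite mean.

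Each device independently draws a rule from a finite list and starts in the stationary law of that rule. Let $b_u$, $\rho_u$, and $\bar\tau_u$ be its stationary mean virtual backlog, its request probability, and its value of $\mathbb E\tau$, each averaged over the draw.

**Lemma 4.** *If the channels are independent and $\sum_u\rho_u\le W$, the resulting policy satisfies*

$$
B(\pi)\le\sum_ub_u+\frac{\varepsilon_W}2\sum_u\theta_u\bar\tau_u .
$$

*Proof:* The variable $x_u^t$ of a rejected device is otherwise unused. We may therefore use it as the private coin without changing the law of the system. Each virtual process then depends only on the randomness of its own device. These processes are stationary, mutually independent, and unaffected by the random selection of requests. Extend them to all integer times.

Fix $u$ and $t\ge1$. Let $t_1>t_2>\cdots$ be the virtual successes of $u$ before round $t$, and let $N_j$ be the virtual batch cleared at $t_j$. Let $E_j$ be the event that $t_j\ge1$ and the requests at $t_1,\dots,t_j$ were all rejected. Samples of the batch $N_j$ can remain in the real backlog only on $E_j$. With $\tilde n_u^t$ denoting the virtual backlog,

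$$
n_u^t\le\tilde n_u^t+\sum_{j\ge1}N_j\mathbf 1_{E_j}. \tag{15}
$$

In a stationary regenerative process, the cycles preceding the one that contains $t$ have the ordinary cycle law. Wald's identity thus gives $\mathbb EN_j=\theta_u\bar\tau_u$ for every $j\ge1$.

Let $R^t$ be the number of requests from the other devices. Given all virtual processes, requests of $u$ are rejected independently over rounds, with probabilities

$$
\beta^t=\Big(1-\frac W{1+R^t}\Big)^+ .
$$

The process $(R^t)$ is stationary and independent of the virtual process of $u$. Let $(R,\beta)$ have the one-round law of $(R^t,\beta^t)$. By Hölder's inequality, a product of the $\beta^t$ over any $j$ fixed rounds has expectation at most the $j$th moment of $\beta$. The same bound therefore holds for the probability of $E_j$ given the virtual process of $u$.

Summing these moments over $j$ in (15) gives

$$
\mathbb En_u^t\le b_u+\theta_u\bar\tau_u\,\mathbb E\frac\beta{1-\beta}
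=b_u+\theta_u\bar\tau_u\,\frac{\mathbb E(1+R-W)^+}W .
$$

The variable $R$ is a sum of independent indicators, so $\operatorname{Var}R\le\mathbb ER\le W$. With $X=1+R-\mathbb ER$,

$$
\mathbb E(1+R-W)^+\le\mathbb EX^+\le\tfrac12\big(\mathbb EX+\sqrt{\mathbb EX^2}\big)\le\tfrac12\big(1+\sqrt{1+W}\big).
$$

Summing over $u$ proves the lemma. ∎

We now prove Theorem 2. At price zero every device requests, so $\sum_u\rho_u(0)=U>W$. Transmitting independently with probability $f\in(0,1]$ shows that $g_u(\lambda)\le\theta_u/(f\bar p_u)+\lambda f$. Hence $\rho_u(\lambda)\le g_u(\lambda)/\lambda\to0$ as $\lambda\to\infty$. Bisection therefore finds the prices in Step 1.

By Lemma 2 and the definition of $L$,

$$
\sum_ub_u(\lambda)\le L+\lambda\Big(W-\sum_u\rho_u(\lambda)\Big).
$$

Averaging over the two prices with the weight of Step 2 gives

$$
\sum_ub_u\le L+w(\lambda_+-\lambda_-)\Big(W-\sum_u\rho_u(\lambda_+)\Big)\le L+\eta .
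$$

The renewal formula (8) holds for price rules under any fading law, so $\theta_u\bar\tau_u\le2b_u+\theta_u$. Lemma 4 now gives the stated bound. Algorithm 1 is report-free, so letting $\eta\to0$ gives the bound on $\Delta$. ∎

## Appendix D: Proof of Theorem 3

Let $S_j=m_1+\dots+m_j$ be a sum of $j$ independent arrivals. In parts (a) and (b), $p\equiv1$, so a price rule is periodic. Every period is feasible, and therefore

$$
g(\lambda)=\min_{j\ge1}\Big\{\frac{\theta(j-1)}2+\frac\lambda j\Big\}\ge\sqrt{2\theta\lambda}-\frac\theta2. \tag{16}
$$

In both parts, $U/W$ stays bounded as $W\to\infty$. Theorem 2 and (3) then give $\Delta/U\to0$.

**Part (a).** Consider the rule that requests when the virtual backlog is at least $\ell>0$. Let $\nu=\min\{j:S_j\ge\ell\}$. A cycle has backlogs $S_0,\dots,S_\nu$, finite mean length $\kappa=\mathbb E\nu+1$, and one request.

The event $\{\nu>j\}$ is independent of $m_{j+1}$, so

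$$
\mathbb ES_\nu=\theta\,\mathbb E\nu,\qquad
\mathbb ES_\nu^2=\mathbb E\sum_{j<\nu}\big(2\theta S_j+\theta^2+\sigma^2\big).
$$

It follows that the stationary mean backlog is

$$
b=\frac1\kappa\,\mathbb E\sum_{j\le\nu}S_j
=\frac{\theta(\kappa-1)}2-\frac{\sigma^2(\kappa-1)-\operatorname{Var}S_\nu}{2\theta\kappa}.
$$

Let $U=\lfloor\kappa W\rfloor$ and $W\to\infty$. Lemma 4 gives $\limsup B_{\rm FO}/U\le b$. Taking $\lambda=\theta\kappa^2/2$ in (16) gives $\liminf L/U\ge\theta(\kappa-1)/2$. Therefore

$$
\liminf_{W\to\infty}\frac GU\ge\frac{\sigma^2(\kappa-1)-\operatorname{Var}S_\nu}{2\theta\kappa}. \tag{17}
$$

As $\ell\to\infty$, we have $\kappa\to\infty$. For every $C>0$,

$$
\operatorname{Var}S_\nu\le\mathbb E(S_\nu-\ell)^2\le\mathbb Em_\nu^2\le C^2+\mathbb E\nu\;\mathbb E\big[m^2\mathbf 1\{m>C\}\big].
$$

Thus $\operatorname{Var}S_\nu=o(\kappa)$, and the right side of (17) tends to $\sigma^2/(2\theta)=D/U$. Also, $\Lambda/U\le\frac\sigma2\sqrt{W/U}$, which is small for large $\kappa$. A sufficiently large $\ell$ proves (a).

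**Part (b).** Let $K\ge2$, and let $\mu$ be a median of $S_{K-1}$. Split the law of $S_{K-1}$ into upper and lower halves of probability $1/2$ each, randomizing at $\mu$. Consider the rule that requests at age $K-1$ in the upper half, and at age $K$ otherwise. Its mean cycle length is $K+\frac12$.

Put $\zeta=\mathbb E|S_{K-1}-\mu|$. The expectation of $S_{K-1}-\theta(K-1)$ times the indicator of the lower half is $-\zeta/2$. The expected sum of the backlogs in a cycle is therefore

$$
\frac{\theta K(K-1)}2+\frac{\theta K}2-\frac\zeta2 ,
$$

so $b=(\theta K^2-\zeta)/(2K+1)$.

For $\lambda=\theta K(K+1)/2$, the minimum in (16) equals $\theta K$. With $U=(K+\frac12)W$, this gives $L/U\ge\theta K^2/(2K+1)$. By Lemma 4,

$$
\liminf_{W\to\infty}G/U\ge\zeta/(2K+1).
$$

For Poisson $\theta>4$, we have $\Lambda/U=\frac12\sqrt{\theta/(K+\frac12)}$. As $\theta\to\infty$, the central limit theorem and uniform integrability give $\zeta\sim\sqrt{2\theta(K-1)/\pi}$. The ratio of the lower bound to $\Lambda/U$ thus tends to

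$$
\sqrt{\frac2\pi\cdot\frac{K-1}{K+1/2}},
$$

while $D/\Lambda\to0$. Choosing $K$ large and then $\theta$ large proves (b).

**Part (c).** Call a round *open* if all success probabilities equal one. Let $t_1>t_2$ be the last two open rounds before $t$. The event that they do not exist has exponentially small probability and does not affect the limits below. Put $X=t-1-t_1$ and $Z=t_1-t_2$. In the limit $t\to\infty$, $X$ has mean $1/q-1$, and $Z$ is geometric with mean $1/q$.

Every device has age at least $X$. At least $k$ devices were not served at $t_1$, and they have age at least $X+Z$. Hence every policy satisfies $A(\pi)\ge k\theta(4/q-3)$.

Now divide the devices into $k$ triples. In each open round after the first, serve two devices of each triple: the one skipped in the previous open round, and whichever of the other two has the larger backlog. This policy attains the bound on $A(\pi)$. By Lemma 1, $B_{\rm PO}=k\theta(4/q-3)$.

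The two devices compared at $t_1$ were both emptied at $t_2$. Given $Z$, their backlogs $S$ and $S'$ are independent Poisson variables with mean $\theta(Z-1)$. The skipped device holds $\min(S,S')=\frac12(S+S')-\frac12|S-S'|$. The mean backlog of a triple therefore tends to $\theta(4/q-3)-\frac12\mathbb E|S-S'|$, and

$$
G\ge\tfrac k2\,\mathbb E|S-S'| .
$$

As $q\to0$, the variable $\sqrt{q/\theta}\,(S-S')$ has bounded second moment and converges in law to $\sqrt{2E}\,N$. Here $E$ is standard exponential and $N$ is an independent standard normal. Since $\mathbb E|\sqrt{2E}\,N|=1$, we get $G\ge(1-o(1))\frac k2\sqrt{\theta/q}$, uniformly in $k$.

Finally, $\sqrt{D\Delta}\le\sqrt{DB_{\rm PO}}\le k\sqrt{6\theta/q}$, and $1/(2\sqrt6)>1/5$. This proves (c). ∎

## Appendix E: Proof of Theorem 4

The greedy policy schedules device 2 only if $\delta(n_2^t+\delta)\ge n_1^t+1\ge1$. This requires $n_2^t\ge\ell:=1/\delta-\delta$.

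Let $\varphi(n)=n(n-\ell)$. At a successful upload of device 2, we have $\varphi(n_2^t+m_2^t)\ge0=\varphi(0)$. Hence $\varphi(n_2^{t+1})\le\varphi(n_2^t+m_2^t)$ in every round, and

$$
\mathbb E\varphi(n_2^{t+1})-\mathbb E\varphi(n_2^t)\le\delta\big(2\,\mathbb En_2^t+1+\delta-\ell\big).
$$

Since $\varphi$ is bounded below, summing over $t$ shows that the average backlog is at least $(\ell-1-\delta)/2\ge1/(2\delta)-3/2$.

Under alternation, device 1 has mean age $1/2$. For device 2, the time between successes is twice a geometric variable with parameter $\delta$. By (8), its mean age is $2/\delta-3/2$. The average total backlog is thus $\frac12+2-\frac{3\delta}2<\frac52$. ∎

Capping the backlogs at a large constant, as in the analysis of [1], does not remove this gap. The drift inequality holds for any cap of at least $\ell$, and the fraction of samples lost under alternation vanishes as the cap grows.
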